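\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}

\title{Coarsening Ratio versus Neumann Degree\\ for Triangular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reduction-based algebraic multigrid (AMG) for a unit triangular matrix $A=I-L$ can replace the inverse of the F-point block, $A_{ff}$, with $k$ terms of its Neumann series, leaving the error $L_{ff}^k$. We ask how small the choice of CF-splitting can make this error when at least a fraction $\alpha$ of the unknowns must be F-points and only $\|L\|_2\le1$ is assumed. For every $0<\alpha<1$, the worst case over matrices of all sizes is shown to lie between $\alpha^{k/2}$ and $2(k+2)\alpha^{k/2}$. No other polynomial improves the worst-case rate $\sqrt\alpha$. For entrywise nonnegative $L$, the rate of the Neumann series is exactly $\alpha$.

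Under the same norm assumption, one can always coarsen by a factor $m\ge2$ with $\|A_{ff}^{-1}\|_2\le 8m$. As $m\to\infty$, the Neumann series needs $(1+o(1))\,m\ln m$ terms in the worst case to reach a fixed accuracy, whereas an averaged series needs $O(m)$. A multilevel convergence bound for a damped hierarchy with injection follows. The splittings are built by a deterministic but dense and sequential procedure, and the sparsity of coarse-grid operators is not addressed.
\end{abstract}

\section{Introduction}\label{sec:intro}

Triangular linear systems arise from upwind discretizations of transport, from time stepping, and from incomplete factorizations. Substitution solves them cheaply in serial, but offers limited parallelism. Manteuffel, M\"unzenmaier, Ruge, and Southworth \cite{nair} proposed a multigrid alternative, $n$AIR, in which the unknowns are split into F-points and C-points and the F-points are eliminated approximately. If $A=I-L$ with $L$ strictly lower triangular, the elimination uses $I+L_{ff}+\dots+L_{ff}^{k-1}$ in place of $A_{ff}^{-1}$, and its error is $L_{ff}^k$.

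The convergence theory in \cite{nair} requires this error to be small. That triangular structure makes it small is argued there from the geometry of advection, and confirmed by experiment. Nilpotency alone is not an explanation. The spectral radius of $L_{ff}$ is zero for every splitting, including the one with no C-points, and says nothing about a fixed power of a large matrix. There is also a trade-off, since the error can always be removed by taking very few F-points.

This paper determines the trade-off. Suppose that $\|L\|\le 1$ in the spectral norm, which for upwind schemes expresses energy stability, and that at least a fraction $\alpha\in(0,1)$ of the unknowns must be F-points. Let $\Theta_k(\alpha)$ be the value of $\|L_{ff}^k\|$ for the best splitting of the worst such matrix, of any size. The main result is
\begin{equation}\label{eq:main}
\alpha^{k/2}\ \le\ \Theta_k(\alpha)\ \le\ 2(k+2)\,\alpha^{k/2}.
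\end{equation}
Thus triangularity guarantees the convergence factor $\sqrt\alpha$, with no assumption on sparsity, signs, or geometry. To our knowledge, no decay rate independent of the matrix size was known in this generality for any $\alpha>1/2$. Without triangularity there is no decay in that range.

Section~\ref{sec:background} gives the setting and discusses related work. The upper bound in \eqref{eq:main} is proved in Section~\ref{sec:upper}, together with a block version and the improved rate $\alpha$ for nonnegative $L$. Section~\ref{sec:lower} shows that both rates are sharp and that no polynomial improves on $\sqrt\alpha$ for general signs. It also shows that, over the class $\|L\|\le\lambda$, a uniformly bounded $A_{ff}^{-1}$ can be guaranteed if and only if $\alpha\lambda^2<1$. Section~\ref{sec:aggressive} treats coarsening by a large factor $m$ when $\|L\|\le1$. There, the best worst-case bound on $\|A_{ff}^{-1}\|$ has order $m$, but the worst-case Neumann error stays near one until $k\sim m\ln m$. Section~\ref{sec:multi} applies \eqref{eq:main} to a multilevel $n$AIR cycle. These are results on which splittings exist; we do not bound operator complexity or propose a fast setup algorithm.

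\section{Triangular matrices and reduction}\label{sec:background}

\subsection{Neumann approximation}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm, and $\preceq$ is the semidefinite order. A \emph{triangular contraction} is a strictly lower triangular $L\in\mathbb{C}^{n\times n}$ with $\|L\|\le1$. A CF-splitting divides the indices into $n_f$ F-points and $n_c$ C-points, and subscripts $f$ and $c$ denote the corresponding blocks of vectors and matrices.

Let $A=I-L$. An approximation $\Delta\approx A_{ff}^{-1}$ defines an F-relaxation and a restriction operator $R=[\,-A_{cf}\Delta\ \ I\,]$. Their accuracy is measured in \cite{nair} by
\[
\delta_F=I-\Delta A_{ff},\qquad \delta_R=A_{cf}\,\delta_F ,
\]
and two-grid convergence is proved when these are sufficiently small, given a weak approximation property of interpolation \cite[Section 3.2]{nair}. If $\Delta$ is a polynomial of degree less than $k$ in $A_{ff}$, then $\delta_F=p(L_{ff})$ with $\deg p\le k$ and $p(1)=1$, and every such $p$ arises in this way. The Neumann approximation, equivalently $k$ Jacobi sweeps on the F-points, corresponds to $p(z)=z^k$.

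\begin{definition}[Worst-case Neumann error]
For $k\ge1$ and $0<\alpha<1$, let
\[
\Theta_k(\alpha)=\sup_{n,\,L}\ \min_{n_f\ge\alpha n}\ \|L_{ff}^k\| ,
\]
where $L$ ranges over triangular contractions of order $n$ and the minimum is over CF-splittings. Define $\Theta_k^+(\alpha)$ in the same way, with $L$ restricted to be entrywise nonnegative.
\end{definition}

Two examples will be useful. The \emph{shift}, with ones on the first subdiagonal, represents one-dimensional advection. It has $\|L_{ff}^k\|=1$ whenever there are $k+1$ consecutive F-points. Next, let $L$ be a direct sum of blocks $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. This is a contraction with zero diagonal, but it is not triangular, and every splitting with $n_f>n/2$ has singular $A_{ff}$ and $\|L_{ff}^k\|=1$ for all $k$.

\subsection{Upwind discretizations}\label{sec:dg}

Consider $\mathbf b\cdot\nabla u+cu=q$, with $\mathbf b$ Lipschitz and $c-\frac12\nabla\cdot\mathbf b\ge0$, discretized by the upwind discontinuous Galerkin (DG) method of any order, with exact integration. Assume that the elements can be ordered along the flow and that the element matrices are nonsingular. Let $|\cdot|_-$ and $|\cdot|_+$ be the $L^2$-norms with weight $|\mathbf b\cdot\mathbf n|$ on the inflow and outflow boundaries of an element $K$. The local solution $w$ with inflow data $g$ and no source satisfies
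\[
\int_K(\mathbf b\cdot\nabla w+cw)v+\langle w,v\rangle_-=\langle g,v\rangle_-
\]
for all local test functions $v$. Taking $v=w$ and integrating by parts gives $\frac12|w|_+^2+\frac12|w|_-^2\le\langle g,w\rangle_-$, and hence the standard estimate $|w|_+\le|g|_-$.

After scaling by its block diagonal, the DG matrix is $I-GT$. Here, the block diagonal matrix $T$ takes outflow traces, and $G$ maps these traces to the local solutions immediately downstream. Summing the estimate over elements shows that $\widehat L=TG$ is a triangular contraction, in orthonormal bases of the trace spaces. For any element-wise splitting,
\[
\big((GT)_{ff}\big)^{k+1}=G_{ff}\,\widehat L_{ff}^{\,k}\,T_{ff}.
\]
A decay rate for $\widehat L_{ff}$ is therefore also one for the scaled DG matrix, with a prefactor of at most $\|G\|\|T\|$.

\subsection{Relation to existing results}

Choosing a splitting so that F-relaxation converges quickly is the principle of compatible relaxation \cite{cr}. For reduction-based methods, the usual target is a diagonally dominant $A_{ff}$ \cite{ms,dssp,dp}. Dargaville and Pain \cite{dp}, who apply reduction to general triangular factors, point out that a large diagonally dominant block need not exist. Norm-based convergence theories for nonsymmetric AMG \cite{nair,norm,nr} proceed from conditions on the transfer operators and relaxation, rather than from the size of the coarse grid.

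The closest mathematical results concern paving. By work of Bourgain and Tzafriri \cite{bt}, a contraction with zero diagonal has a principal submatrix of proportion $\alpha$ and norm $O(\sqrt\alpha)$. Marcus, Spielman, and Srivastava \cite{mss} obtained partitions into blocks of small norm, and Ravichandran and Srivastava \cite{rs} found the optimal order for the number of blocks, as well as explicit constants for a single block. Paving triangular matrices is equivalent to the general problem \cite{ct}. Such theorems give $\|L_{ff}^k\|\le(C\sqrt\alpha)^k$ for an absolute constant $C$. No bound on $\|L_{ff}\|$ alone can give decay for $\alpha>1/2$, as the shift shows. One might instead try to remove all long paths from the graph of $L$, but Erd\H{o}s, Graham, and Szemer\'edi \cite{egs} constructed acyclic graphs with $O(n\log n)$ edges in which paths of linear length survive the deletion of any sufficiently small fraction of the vertices.

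The selection rule used here descends from the barrier method of Batson, Spielman, and Srivastava \cite{bss}, with a determinant potential as in online row sampling \cite{cmp}. What triangularity adds is that row $i$ of every power can be computed before point $i$ is labeled. The lower bound combines the harmonic triangular matrix, which is nearly symmetric (compare Kahan \cite{kahan}), with random rotations. The number $\sqrt\alpha$ is familiar as the radius of the limiting spectrum of a truncated random unitary matrix \cite{zs}.

\section{Convergence of the Neumann series}\label{sec:upper}

\subsection{Framework}

Let $Q$ be the diagonal projection onto the F-points. For a vector $x$, put $y_t=(LQ)^tx$. Then $Qy_t$ is $L_{ff}^tx_f$ extended by zero, and
\begin{equation}\label{eq:energy}
\|y_{t+1}\|\le\|Qy_t\| .
\end{equation}
Because $L$ is strictly lower triangular, row $i$ of $(LQ)^t$ depends only on the labels (F or C) of points $1,\dots,i-1$.

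If each point is made an F-point independently with probability $\alpha$, it follows that $\E\|Qy_t\|^2=\alpha\,\E\|y_t\|^2$, so $\E\|L_{ff}^kx_f\|^2\le\alpha^{k+1}\|x\|^2$ for each fixed $x$. This suggests the rate $\sqrt\alpha$, but does not bound the norm. Indeed, a random splitting of a long shift has $\|L_{ff}^k\|=1$ with high probability. The following rule replaces the random choices and controls all $x$ at once.

\begin{lemma}[Selection rule]\label{lem:select}
Let $Y_0$ be Hermitian positive definite, and let $\varepsilon,\tau>0$ with $\varepsilon\tau<1$. For $i=1,\dots,n$, let $B_i\succeq0$ be a matrix that may depend on the labels of $1,\dots,i-1$. If $\tr(Y_{i-1}^{-1}B_i)\le\tau$, make $i$ an F-point and set $Y_i=Y_{i-1}-\varepsilon B_i$. Otherwise, make $i$ a C-point and set $Y_i=Y_{i-1}+B_i$. Then every $Y_i$ is positive definite, and
\[
\det Y_n\ \ge\ (1-\varepsilon\tau)^{n_f}(1+\tau)^{n_c}\det Y_0 .
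\]
\end{lemma}
\begin{proof}
Suppose $Y_{i-1}\succ0$, and let $\mu_j\ge0$ be the eigenvalues of $Y_{i-1}^{-1/2}B_iY_{i-1}^{-1/2}$. At an F-point, $\varepsilon\sum_j\mu_j\le\varepsilon\tau<1$. Thus $Y_i\succ0$, and the determinant is multiplied by $\prod_j(1-\varepsilon\mu_j)\ge1-\varepsilon\tau$. At a C-point, $Y_i\succeq Y_{i-1}$, and the determinant is multiplied by $\prod_j(1+\mu_j)\ge1+\tau$.
\end{proof}

\subsection{General triangular contractions}

In this subsection only, $L$ may be strictly block lower triangular, with $n$ blocks of size at most $b$. Whole blocks are labeled, and $n_f$ counts blocks. The observations above hold for block rows. The scalar case is $b=1$.

\begin{theorem}\label{thm:upper}
Let $\|L\|\le1$ and $0<\alpha<\beta<1$, and put
\[
D=\alpha\ln\frac\alpha\beta+(1-\alpha)\ln\frac{1-\alpha}{1-\beta}>0,\qquad \Gamma=\frac1{1-e^{-D/b}} .
\]
For any weights $\nu_k\ge0$ with $\sum_{k\ge0}\nu_k=1$, there is a splitting with $n_f\ge\alpha n$ such that
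\begin{equation}\label{eq:weighted}
\sum_{k\ge0}\nu_k\,\beta^{-k-1}\|L_{ff}^kx_f\|^2\le\Gamma\|x_f\|^2\qquad\text{for all }x_f .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:select} with
\[
Y_0=(\Gamma-1)I,\qquad\varepsilon=\frac{1-\beta}\beta,\qquad\tau=\frac{\beta-\alpha}{1-\beta},\qquad
x^*B_ix=\sum_{k\ge0}\nu_k\sum_{t=0}^k\beta^{-t}\|(y_t)_i\|^2 .
\]
The sum converges because $y_t=0$ for $t\ge n$, and $B_i$ depends only on earlier labels. Note that $1-\varepsilon\tau=\alpha/\beta$ and $1+\tau=(1-\alpha)/(1-\beta)$.

In $Y_n$, the matrix $B_i$ has coefficient $1$ at a C-point and $1-\beta^{-1}$ at an F-point. Hence
\[
x^*Y_nx=(\Gamma-1)\|x\|^2+\sum_k\nu_k\sum_{t=0}^k\Big(\beta^{-t}\|y_t\|^2-\beta^{-t-1}\|Qy_t\|^2\Big).
\]
By \eqref{eq:energy}, the inner sum is at most $\|x\|^2-\beta^{-k-1}\|Qy_k\|^2$. Therefore,
\begin{equation}\label{eq:Yn}
0\le x^*Y_nx\le\Gamma\|x\|^2-\sum_k\nu_k\beta^{-k-1}\|L_{ff}^kx_f\|^2 .
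\end{equation}
Taking $x_c=0$ gives \eqref{eq:weighted}.

It remains to count the F-points. From \eqref{eq:Yn}, $Y_n\preceq\Gamma I$. As the dimension is at most $bn$, the determinant bound yields
\[
\Big(\frac\alpha\beta\Big)^{n_f}\Big(\frac{1-\alpha}{1-\beta}\Big)^{n-n_f}\le\Big(\frac\Gamma{\Gamma-1}\Big)^{bn}=e^{Dn}.
\]
The left side is strictly decreasing in $n_f$ and equals $e^{Dn}$ at $n_f=\alpha n$. Thus $n_f\ge\alpha n$.
\end{proof}

With $\nu_k=1/(k(k+1))$ for $k\ge1$, Theorem~\ref{thm:upper} provides one splitting for all degrees: for any $\rho>\sqrt\alpha$, one can have $n_f\ge\alpha n$ and $\|L_{ff}^k\|\le C\rho^k$ for every $k$, where $C$ depends only on $\alpha$, $\rho$, and $b$. Tuning the splitting to a single degree gives the upper bound in \eqref{eq:main}.

\begin{corollary}\label{cor:upper}
Let $\|L\|\le1$, $k\ge1$, and $0<\alpha<1$. There is a splitting with $n_f\ge\alpha n$ and
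\begin{equation}\label{eq:explicit}
\|L_{ff}^k\|^2\le b\,e^2\Big(\alpha+\tfrac12(1-\alpha)(k+2)^2\Big)\alpha^k\le4b\,(k+2)^2\alpha^k .
\end{equation}
\end{corollary}
\begin{proof}
Let $\beta=\alpha(k+3)/(k+1)$, so that $\beta^{k+1}\le e^2\alpha^{k+1}$. If $\beta\ge1$, the middle expression is at least one, and every point can be an F-point. Otherwise, apply Theorem~\ref{thm:upper} with $\nu_k=1$. Since
\[
D=\int_\alpha^\beta\frac{s-\alpha}{s(1-s)}\,ds\ge\frac{(\beta-\alpha)^2}{2\beta(1-\alpha)}=\frac{2\alpha}{(1-\alpha)(k+1)(k+3)}
\]
and $\Gamma\le1+b/D\le b(1+1/D)$, the bound $\|L_{ff}^k\|^2\le\Gamma\beta^{k+1}$ gives the first inequality. The second follows from $(k+2)^2\ge2$ and $e^2<8$.
\end{proof}

The block size affects only the prefactor. In particular, the rate obtained for the DG matrices of Section~\ref{sec:dg} does not depend on the element order.

\subsection{The nonnegative case}

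If $L\ge0$ entrywise, then $A$ is an M-matrix, and converting an F-point to a C-point cannot increase any entry of $L_{ff}^k$. A random splitting can then be repaired after the fact, and the rate improves.

\begin{theorem}\label{thm:nonneg}
For $k\ge1$ and $0<\alpha<1$, $\ \Theta_k^+(\alpha)\le6(k+1)\alpha^k$.
\end{theorem}
\begin{proof}
Let $\beta=\alpha(k+1)/k$ and $\theta=2(k+1)\beta^k\le6(k+1)\alpha^k$. The claim is trivial if $\beta\ge1$. Otherwise, select each point independently with probability $\beta$, let $Q'$ project onto the selected points, and put $N=(Q'LQ')^k$. A walk in the graph of $L$ never repeats a vertex, so $\E N=\beta^{k+1}L^k$.

The matrix $L^k+(L^k)^T$ is symmetric and nonnegative, with norm at most two. Perron vectors of its irreducible components form a positive vector $w$ with $(L^k+(L^k)^T)w\le2w$. By Markov's inequality, the condition $((N+N^T)w)_i\le\theta w_i$ fails with probability at most $2\beta^{k+1}/\theta=\beta/(k+1)$. Take as F-points the selected points at which it holds. Then $\E n_f\ge\beta nk/(k+1)=\alpha n$, so some outcome has $n_f\ge\alpha n$. For that outcome, $0\le L_{ff}^k\le(N+N^T)_{ff}$ entrywise, and the last matrix has norm at most $\theta$ by the Schur test.
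\end{proof}

\section{Sharpness of the rates}\label{sec:lower}

\subsection{A nearly symmetric triangular matrix}

For the shift, a periodic splitting is far better than a random one. A lower bound requires a triangular matrix for which no placement of the C-points has this advantage. Let $h=\sum_{i=1}^V1/i$, and define $H\in\mathbb R^{V\times V}$ by
\[
H_{vw}=\frac1{h\,(v-w)}\quad(v>w),\qquad H_{vw}=0\quad(v\le w).
\]
Its row and column sums are at most one, so $\|H\|\le1$. For $\phi\in[0,1]^V$ with mean $\bar\phi$, let $\Phi=\diag(\phi)$ and
\[
s_j(\phi)=\frac1V\mathbf 1^T\Phi(H\Phi)^j\mathbf 1=\frac1V\sum_{v_0<\dots<v_j}\ \prod_{t=0}^j\phi_{v_t}\prod_{t=1}^jH_{v_tv_{t-1}} .
\]

\begin{lemma}\label{lem:harmonic}
Fix $j\ge0$ and $\alpha>0$. As $V\to\infty$, $\ s_j(\phi)\ge\bar\phi^{\,j+1}-o(1)$, uniformly over $\phi\in[0,1]^V$ with $\bar\phi\ge\alpha$.
\end{lemma}
\begin{proof}
Hilbert's inequality gives $\|H-H^T\|\le\pi/h$. The matrix $\frac12(H+H^T)$ is a Toeplitz matrix with symbol $-h^{-1}\ln|2\sin(\theta/2)|\ge-h^{-1}\ln2$. Consequently,
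\[
S=\tfrac12(H+H^T)+h^{-1}(\ln2)I\succeq0,\qquad\|S-H\|\le3/h=o(1).
\]
The entries of $\mathbf 1-H\mathbf 1$ lie in $[0,1]$ and sum to $V/h$, so $\|S\mathbf 1-\mathbf 1\|=o(\sqrt V)$. Write $\phi=\bar\phi\mathbf 1+g$, where $g\perp\mathbf 1$ and $\|g\|\le\sqrt V$. Then
\[
\phi^TS\phi\ge\bar\phi^2\,\mathbf 1^TS\mathbf 1+2\bar\phi\,g^TS\mathbf 1=V(\bar\phi^2-o(1)).
\]
Let $\xi=\Phi^{1/2}\mathbf 1/\sqrt{V\bar\phi}$, a unit vector, and $X=\Phi^{1/2}S\Phi^{1/2}\succeq0$. We have shown that $\xi^TX\xi\ge\bar\phi-o(1)$. Finally,
\[
s_j(\phi)=\bar\phi\,\xi^T(\Phi^{1/2}H\Phi^{1/2})^j\xi=\bar\phi\,\xi^TX^j\xi+o(1),
\]
and $\xi^TX^j\xi\ge(\xi^TX\xi)^j$ by Jensen's inequality.
\end{proof}

Taking $\phi$ to be the indicator of the F-points gives $\|H_{ff}^k\|\ge s_k(\phi)/\bar\phi\ge\alpha^k-o(1)$. With Theorem~\ref{thm:nonneg}, this determines the rate for nonnegative matrices.

\begin{corollary}
For $k\ge1$ and $0<\alpha<1$, $\ \alpha^k\le\Theta_k^+(\alpha)\le6(k+1)\alpha^k$.
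\end{corollary}

\subsection{General signs}

To pass from $\alpha$ to $\sqrt\alpha$, we build a matrix that transports squared amplitudes according to $H$. We use the following concentration inequality \cite[Theorem 5.17]{meckes}. Let $g$ be a real function of finitely many independent Haar matrices in $SO(d)$, with Lipschitz constant $\kappa$ for the $\ell^2$-sum of the Hilbert--Schmidt metrics. Then
\begin{equation}\label{eq:conc}
\Pr\big(|g-\E g|\ge\eta\big)\le2\exp\big(-(d-2)\eta^2/(24\kappa^2)\big).
\end{equation}

\begin{lemma}\label{lem:haar}
For any $V$ and $\eta>0$, there is a real triangular contraction $L$ with $L^V=0$, whose $n$ indices form $V$ groups of equal size, with the following property. For every splitting, if $\phi_v$ is the fraction of F-points in group $v$, then
\[
\Big|\tfrac1n\tr\big((L_{ff}^j)^TL_{ff}^{j'}\big)-\mathbf 1_{\{j=j'\}}\,s_j(\phi)\Big|\le\eta\qquad(0\le j,j'<V).
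\]
\end{lemma}
\begin{proof}
Let the group size $d$ be a large even integer such that every $dH_{vw}$ is an integer. Since $H$ has row and column sums at most one, there is a $0$--$1$ matrix $\Sigma$ of order $n=Vd$ with at most one nonzero in each row and column, and exactly $dH_{vw}$ nonzeros in block $(v,w)$. Set
\[
L=\diag(U'_1,\dots,U'_V)\;\Sigma\;\diag(U_1,\dots,U_V),
\]
where the $U_v$ and $U'_v$ are independent Haar matrices in $SO(d)$. Then $L$ is a strictly block lower triangular contraction.

Fix a splitting, and let $Q_v$ be the block of $Q$ in group $v$. Block $(v,w)$ of $Q(LQ)^j$ is the sum, over paths $w=v_0<\dots<v_j=v$, of
\[
Q_{v_j}\big(U'_{v_j}\Sigma_{v_jv_{j-1}}U_{v_{j-1}}\big)Q_{v_{j-1}}\cdots Q_{v_1}\big(U'_{v_1}\Sigma_{v_1v_0}U_{v_0}\big)Q_{v_0}.
\]
If two paths have the same endpoints and are distinct, some interior vertex $z$ lies on only one of them. The substitution $U_z\mapsto-U_z$ preserves Haar measure and changes the sign of exactly one of the two products. Their inner product therefore has mean zero. Within one product, no rotation is repeated. The identity $\E\|XUY\|_{\HS}^2=\|X\|_{\HS}^2\|Y\|_{\HS}^2/d$ then shows that its mean squared Hilbert--Schmidt norm is $d\prod_t\phi_{v_t}\prod_tH_{v_tv_{t-1}}$. Hence the normalized trace in the statement has mean $\mathbf 1_{\{j=j'\}}s_j(\phi)$.

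That trace is taken of a product of contractions in which the two block diagonal matrices, or their transposes, occur at most $4V$ times in total. Since $|\tr(XY)|\le\sqrt n\,\|X\|\|Y\|_{\HS}$, the normalized trace has Lipschitz constant at most $4V/\sqrt n$. By \eqref{eq:conc}, the probability of failure for some splitting and some $j,j'$ is at most
\[
2^{n+1}V^2\exp\big(-(d-2)\,n\,\eta^2/(384V^2)\big),
\]
which is less than one for large $d$.
\end{proof}

The next theorem completes the proof of \eqref{eq:main}. The polynomial may depend on the matrix and the splitting, so the theorem also covers the GMRES polynomials used in \cite{dssp,dp}.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $0<\alpha,\vartheta<1$. There is a real triangular contraction $L$ such that
\[
\|p(L_{ff})\|\ge\vartheta\,\alpha^{k/2}
\]
for every splitting with $n_f\ge\alpha n$ and every polynomial $p$ with $\deg p\le k$ and $p(1)=1$. In particular, $\Theta_k(\alpha)\ge\alpha^{k/2}$.
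\end{theorem}
\begin{proof}
Let $K=kr$, with $r$ a positive integer to be chosen. By Lemma~\ref{lem:harmonic}, there is $V>K$ such that
\begin{equation}\label{eq:sj}
s_j(\phi)\ge\tfrac12\alpha^{j+1}\qquad(0\le j\le K,\ \bar\phi\ge\alpha).
\end{equation}
Take $L$ from Lemma~\ref{lem:haar}, with $\eta=\alpha^{K+1}/(4(K+1))$. Write $p(z)^r=\sum_{j\le K}c_jz^j$. As $\sum_jc_j=1$, we have $\sum_j|c_j|^2\ge1/(K+1)$, and so
\[
\|p(L_{ff})\|^{2r}\ge\frac1n\|p(L_{ff})^r\|_{\HS}^2\ge\sum_{j\le K}|c_j|^2\big(s_j(\phi)-(K+1)\eta\big)\ge\frac{\alpha^{K+1}}{4(K+1)} .
\]
Thus $\|p(L_{ff})\|\ge\big(\alpha/(4kr+4)\big)^{1/(2r)}\alpha^{k/2}$. The first factor exceeds $\vartheta$ for large $r$.
\end{proof}

By scaling, the guaranteed rate for an arbitrary strictly triangular $L$ is $\sqrt\alpha\,\|L\|$. The same quantity decides whether $A_{ff}$ can be made well conditioned at all.

\begin{corollary}[Invertibility threshold]\label{cor:threshold}
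Let $\lambda>0$ and $0<\alpha<1$. The following are equivalent:
\begin{enumerate}
\item[(i)] there is a constant $C$ such that every strictly lower triangular $L$ with $\|L\|\le\lambda$, of any order $n$, has a splitting with $n_f\ge\alpha n$ and $\|(I-L_{ff})^{-1}\|\le C$;
\item[(ii)] $\alpha\lambda^2<1$.
\end{enumerate}
\end{corollary}
\begin{proof}
If (ii) holds, choose $k$ with $2(k+2)(\alpha\lambda^2)^{k/2}\le\frac12$. Corollary~\ref{cor:upper} gives a splitting with $\|L_{ff}^k\|\le\frac12$. Then $(I-L_{ff})^{-1}=(I-L_{ff}^k)^{-1}\sum_{j<k}L_{ff}^j$ has norm at most $2\sum_{j<k}\lambda^j$.

Suppose $\alpha\lambda^2\ge1$. Given $K$, choose $V>K$ satisfying \eqref{eq:sj}, and take $L$ from Lemma~\ref{lem:haar} with $\eta=(\sum_{j<V}\lambda^j)^{-2}$. For every splitting with $n_f\ge\alpha n$,
\[
\|(I-\lambda L_{ff})^{-1}\|^2\ge\frac1n\Big\|\sum_{j<V}\lambda^jL_{ff}^j\Big\|_{\HS}^2\ge\sum_{j<V}\lambda^{2j}s_j(\phi)-1\ge\frac{\alpha(K+1)}2-1 .
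\]
Since $K$ is arbitrary, (i) fails.
\end{proof}

\section{Aggressive coarsening}\label{sec:aggressive}

Now let $m\ge2$ be an integer and require $n_c\le n/m$, that is, $\alpha=1-1/m$. The rate $\sqrt\alpha$ suggests that $O(m)$ terms should give a fixed accuracy. This is true for a suitable polynomial, but false for the Neumann series.

\subsection{Conditioning and averaged relaxation}

\begin{theorem}\label{thm:inverse}
Let $A=I-L$, where $L$ is a triangular contraction. There is a splitting with $n_c\le n/m$ and $\|A_{ff}^{-1}\|\le8m$. For the shift of order $n\ge m^2$, every splitting with $n_c\le n/m$ has $\|A_{ff}^{-1}\|\ge m/2$.
\end{theorem}
\begin{proof}
For $x\in\mathbb C^n$, let $y=(I-LQ)^{-1}x=\sum_t(LQ)^tx$, so that $y_f=A_{ff}^{-1}x_f$. Define $B_i$ by $x^*B_ix=|e_i^Ty|^2$. It has rank one and depends only on earlier labels. Apply Lemma~\ref{lem:select} with $\tau=1$, $\varepsilon=2/(5m)$, and $Y_0=3\kappa I$, where $\kappa=1+1/\varepsilon$.

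Let $\|x\|=1$. From $y=x+LQy$, we get $\|y\|\le1+\|y_f\|$, that is, $\|y_c\|^2\le1+2\|y_f\|$. Hence
\begin{equation}\label{eq:inv}
0<x^*Y_nx=3\kappa+\|y_c\|^2-\varepsilon\|y_f\|^2\le4\kappa-\varepsilon\big(\|y_f\|-1/\varepsilon\big)^2 .
\end{equation}
It follows that $\|y_f\|\le(1+2\sqrt{1+\varepsilon})/\varepsilon\le3/\varepsilon+1\le8m$.

By \eqref{eq:inv}, no eigenvalue of $Y_n$ exceeds $4\kappa$. At most $n_c$ of them exceed $3\kappa$, because the positive updates have total rank at most $n_c$. The determinant bound gives $(1-\varepsilon)^{n_f}2^{n_c}\le(4/3)^{n_c}$, and therefore
\[
\tfrac25n_c\le n_c\ln\tfrac32\le\frac{\varepsilon\,n_f}{1-\varepsilon}=\frac{2n_f}{5m-2}\le\frac25\cdot\frac{n_f}{m-1}.
\]
This is $n_c\le n/m$.

For the shift, the F-points form at most $n/m+1$ runs, and the longest has length at least $n(m-1)/(n+m)>m-2$. Thus $A_{ff}^{-1}$ contains the lower triangular matrix of ones of order $m-1$, whose norm is at least $m/2$.
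\end{proof}

For the one-dimensional Laplacian scaled to unit diagonal, the same run of F-points forces $\|A_{ff}^{-1}\|\ge2m^2/\pi^2$. In this respect every triangular contraction behaves at least as well as one-dimensional advection, up to a constant, and better than diffusion.

To turn Theorem~\ref{thm:inverse} into a relaxation scheme, average the Jacobi iterates, as in the mean ergodic theorem. The error operator is
\[
\frac1s\sum_{j<s}L_{ff}^j=\frac1s(I-L_{ff}^s)A_{ff}^{-1},
\]
with norm at most $16m/s$. This is less than $1/e$ for $s=44m$, and the procedure can be restarted. In the other direction, Theorem~\ref{thm:lower} applies with $\alpha=1-1/m\ge e^{-1/(m-1)}$. Together these give the following.

\begin{corollary}[Averaged relaxation]\label{cor:cesaro}
Let $0<\delta<1$. There is a polynomial $p$, with $p(1)=1$ and degree at most $44m\lceil\ln(1/\delta)\rceil$, such that every triangular contraction has a splitting with $n_c\le n/m$ and $\|p(L_{ff})\|\le\delta$. This cannot be guaranteed with degree less than $2(m-1)\ln(1/\delta)$, even if $p$ depends on the matrix and the splitting.
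\end{corollary}

\subsection{The threshold for the Neumann series}

\begin{theorem}\label{thm:cutoff}
Fix $c>0$, and let $k=\lfloor c\,m\ln m\rfloor$. As $m\to\infty$,
\[
\Theta_k(1-1/m)\longrightarrow\begin{cases}1,&c<1,\\0,&c>1.\end{cases}
\]
The lower bound holds for real matrices.
\end{theorem}

The example for $c<1$ is a network of delay lines joined by Fourier filter banks, a standard device in signal processing \cite{vaid}. Waves of different frequencies follow different routes, and the C-points must block them all. The routes are the edges of a hypergraph with no small transversal. The next lemma is a routine variant of the random construction of such hypergraphs (see Alon \cite{alon}).

\begin{lemma}\label{lem:hyper}
Let $s\ge2$ and $k\ge1$ be integers, let $0<\gamma<1$, and put $d=\lceil32(1-\gamma)^{-s}\rceil$ and $q=6ds^2$. For some $V$, there is a family of $s$-element subsets (edges) of $\{1,\dots,V\}$ such that
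\begin{enumerate}
\item[(a)] every set of at most $\gamma V$ vertices is disjoint from some edge;
\item[(b)] the edges can be colored with $q$ colors so that edges of the same color are disjoint;
\item[(c)] the vertex--edge incidence graph has no cycle of length at most $2k+2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $dV$ edges independently and uniformly, with $V$ large. A given set of at most $\gamma V$ vertices is disjoint from each edge with probability at least $\frac12(1-\gamma)^s$, and so from at least $16V$ edges on average. By Chernoff's bound, with probability at least $1-2^Ve^{-2V}$, every such set is disjoint from more than $8V$ edges.

Delete each edge that meets $q$ or more other edges, or lies on a cycle excluded by (c). The number of other edges meeting a given edge is binomial with mean at most $ds^2$, so it reaches $q$ with probability at most $(e/6)^q\le2^{-q}$. The expected number of incidence cycles of length $2j$ is at most $(ds^2)^j$, independent of $V$. The expected number of deletions is thus at most $dV2^{-q}+O(1)\le V$, and with probability at least $7/8$ there are fewer than $8V$. When both events occur, the remaining family satisfies (a) and (c), and greedy coloring gives (b).
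\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
For $c>1$, the first inequality of \eqref{eq:explicit} gives
\[
\Theta_k(1-1/m)^2\le e^2\Big(1+\frac{(k+2)^2}{2m}\Big)e^{-k/m}=O(m^{1-c}\ln^2m).
\]
Now let $c<c'<1$, and put
\[
\ell=\lfloor m/\ln m\rfloor,\qquad s=\lfloor c'\ln^2m\rfloor,\qquad\gamma=\ell/m .
\]
Take the hypergraph of Lemma~\ref{lem:hyper}, and set $r=2q+1$, $\ell_0=\ell-r+1$, and $\Lambda=s\ell_0$. Since $(1-\gamma)^{-s}=m^{c'+o(1)}$, we have $r=m^{c'+o(1)}$. Consequently,
\begin{equation}\label{eq:params}
\ell_0\sim\ell,\qquad\Lambda-k\sim(c'-c)\,m\ln m,\qquad rs=o(m).
\end{equation}

\emph{The matrix.} For each color $j=1,\dots,q$, let $M_j\in\mathbb R^{V\times V}$ have entry $(w,v)$ equal to one if $v<w$ are consecutive vertices of an edge of color $j$, and zero otherwise. By (b), $\|M_j\|\le1$. Let $\omega=e^{2\pi\mathrm i/r}$, and let $E_j$ be the orthogonal projection in $\mathbb C^r$ onto the span of $(\omega^{jt})_{t=1}^r$ and $(\omega^{-jt})_{t=1}^r$. The $E_j$ are real and mutually orthogonal, so $T=\sum_jM_j\otimes E_j$ is a real contraction. With $S$ the shift of order $\ell_0$, define
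\[
\widetilde L=I_V\otimes I_r\otimes S+T\otimes e_1e_{\ell_0}^T .
\]
The two terms occupy disjoint sets of rows and disjoint sets of columns, so $\|\widetilde L\|\le1$. Its indices are triples $(v,t,h)$, with $v\le V$, $t\le r$, and $h\le\ell_0$.

For $1\le a\le\ell$, let $\mu_a$ be the number of pairs $(t,h)$ with $t+h-1=a$. Merge these pairs through the isometry
\[
Je_{(v,a)}=\mu_a^{-1/2}\sum_{t+h-1=a}e_{(v,t,h)},\qquad\text{and set}\quad L=J^T\widetilde LJ .
\]
The graph of $L$ has arcs of two kinds. The first goes from $(v,a)$ to $(v,a+1)$. The second, a \emph{link}, goes from $(v,t+\ell_0-1)$ to $(w,t')$, where $1\le t,t'\le r$ and $v<w$ are consecutive in an edge. Thus $L$ is a real triangular contraction in lexicographic order, of order $n=V\ell$.

\emph{An unblocked route.} Consider any splitting with $n_c\le n/m=\gamma V$. By (a), there is an edge $\mathcal E=\{v_1<\dots<v_s\}$ such that $\Omega=\mathcal E\times\{1,\dots,\ell\}$ consists of F-points. Let $L_\Omega$ be the principal submatrix on $\Omega$. A walk of length at most $k$ with both ends in $\Omega$ can use only links of $\mathcal E$. Otherwise, part of it would join two distinct vertices of $\mathcal E$ through other edges, producing a cycle excluded by (c). Hence $L_\Omega^k$ is a submatrix of $L_{ff}^k$.

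Assign to $(v_i,a)\in\Omega$ the position $\sigma=(i-1)\ell_0+a$, so that $1\le\sigma\le\Lambda+r-1$. An arc of the first kind increases $\sigma$ by $1$, and a link increases it by $1+t'-t$. A walk in $\Omega$ uses at most $s-1$ links. Therefore,
\begin{equation}\label{eq:speed}
\text{a walk of length $u$ in $\Omega$ increases $\sigma$ by an amount within $(s-1)r$ of $u$.}
\end{equation}

\emph{A traveling wave.} Let $j$ be the color of $\mathcal E$, let $\zeta=\omega^j$, and define $\psi(v_i,a)=\sqrt{\mu_a}\,\zeta^\sigma$ on $\Omega$, extended by zero. Then
\[
(J\psi)(v_i,t,h)=\zeta^{(i-1)\ell_0+t+h-1},
\]
which, as a function of $t$, lies in the range of $E_j$. It follows that $\widetilde LJ\psi$ agrees with $\zeta^{-1}J\psi$ except at the indices $(v_1,t,1)$. Thus $L_\Omega\psi-\zeta^{-1}\psi$ is supported where $\sigma\le r$. Iterating and using \eqref{eq:speed},
\[
L_\Omega^k\psi=\zeta^{-k}\psi\qquad\text{wherever }\sigma\ge k+rs .
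\]
Again by \eqref{eq:speed}, every walk of length $k$ in $\Omega$ starts at a position $\sigma\le\Lambda-k+rs$. If $x$ is the restriction of $\psi$ to those positions, then $L_\Omega^kx=L_\Omega^k\psi$.

For fixed $t$, the number $(i-1)\ell_0+t+h-1$ takes each value from $t$ to $\Lambda+t-1$ exactly once. So the sum of $|\psi|^2$ over the indices at a given position is at most $r$, with equality for $r\le\sigma\le\Lambda$. We conclude that
\[
\|L_{ff}^k\|^2\ge\frac{\|L_\Omega^kx\|^2}{\|x\|^2}\ge\frac{\Lambda-k-rs}{\Lambda-k+rs},
\]
which tends to one by \eqref{eq:params}.
\end{proof}

\begin{remark}[The prefactor]
For these values of $k$ and $\alpha$, $\alpha^{k/2}=k^{-c/2+o(1)}$. Theorem~\ref{thm:cutoff} therefore shows that the factor $2(k+2)$ in \eqref{eq:main} cannot be replaced by $Ck^\theta$, with $C$ independent of $\alpha$, for any $\theta<1/2$.
\end{remark}

\section{The multilevel case}\label{sec:multi}

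Corollary~\ref{cor:upper} can be used on every level, because triangular contractions are preserved by exact reduction. Indeed, the Schur complement of $A_{ff}$ in $I-L$ is $I-L'$, where $L'=L_{cc}+L_{cf}A_{ff}^{-1}L_{fc}$ is strictly lower triangular. Given $x_c$, choose $x_f=A_{ff}^{-1}L_{fc}x_c$. Then $(Lx)_f=x_f$ and $(Lx)_c=L'x_c$, so
\begin{equation}\label{eq:schur}
\|L'x_c\|^2=\|Lx\|^2-\|x_f\|^2\le\|x_c\|^2 .
\end{equation}
Truncating the Neumann series can destroy this inequality. A small initial damping prevents that.

Fix $0<\delta<1$ and $k\ge1$, and let $A_0=I-(1-\delta)L$. On a level with matrix $A_l=I-L_l$, choose a splitting and, with blocks referring to that level, set
\[
\Delta=\sum_{j<k}L_{ff}^j,\qquad R=\begin{bmatrix}-A_{cf}\Delta&I\end{bmatrix},\qquad P=\begin{bmatrix}0\\I\end{bmatrix},\qquad A_{l+1}=RA_lP .
\]
Then $L_{l+1}=L_{cc}+L_{cf}\Delta L_{fc}$ is again strictly lower triangular. Continue until no C-points remain. The V-cycle performs coarse-grid correction followed by $k$ Jacobi F-sweeps. This is $n$AIR with injection as interpolation.

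Let $M_l^{-1}$ denote one cycle on level $l$ from a zero initial guess. For a right-hand side $g$, it returns $x_c=M_{l+1}^{-1}(g_c-A_{cf}\Delta g_f)$ and $x_f=\Delta(g_f-A_{fc}x_c)$. Solving for $g$ gives a recursive form of an identity in \cite[Section 3.1]{nair}:
\begin{equation}\label{eq:M}
M_l-A_l=\begin{bmatrix}N_l&0\\0&M_{l+1}-A_{l+1}\end{bmatrix},\qquad N_l=\Delta^{-1}-A_{ff}=A_{ff}L_{ff}^k(I-L_{ff}^k)^{-1}.
\end{equation}
The errors of different levels occupy different diagonal blocks, so they do not accumulate.

\begin{theorem}\label{thm:multi}
Let $A=I-L$, where $L$ is a triangular contraction of order $n$, and suppose that $6(k+2)2^{-k/2}\le\delta<1$. The splittings above can be chosen so that each level has at most half the unknowns of the previous one, and
\[
\|M_0-A\|\le2\delta .
\]
If also $\delta\le1/(6\|A^{-1}\|)$, then $\|I-M_0^{-1}A\|\le\frac12$ and $\|I-AM_0^{-1}\|\le\frac12$.
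\end{theorem}
\begin{proof}
We show by induction that the splittings can be chosen with $\|N_l\|\le\delta$. Assume this for all levels before $l$. Then $A_0+\diag(N_0,\dots,N_{l-1},0)$ is the identity minus a triangular contraction, because the $N_j$ are strictly lower triangular and $\|L_0\|\le1-\delta$. Eliminating the F-points of levels $0,\dots,l-1$ from this matrix exactly, in turn, produces $A_l$. By \eqref{eq:schur}, $\|L_l\|\le1$. Corollary~\ref{cor:upper} with $\alpha=1/2$ now gives a splitting of level $l$ with $\|L_{ff}^k\|\le\delta/3$, and so $\|N_l\|\le2(\delta/3)/(1-\delta/3)\le\delta$.

By \eqref{eq:M}, $\|M_0-A_0\|\le\delta$, and $\|A_0-A\|\le\delta$ by definition. Under the last hypothesis, $\|A^{-1}\|\|M_0-A\|\le\frac13$. Hence $\|M_0^{-1}\|\le\frac32\|A^{-1}\|$, and both norms are at most $\|M_0^{-1}\|\|M_0-A\|\le\frac12$.
\end{proof}

Thus $(2+o(1))\log_2(1/\delta)$ terms, as $\delta\to0$, give backward error $2\delta$, independently of the matrix and the number of levels. For the stated convergence bound, the number of terms grows logarithmically with $\|A^{-1}\|$.

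\section{Conclusions}

For strictly triangular $L$ with $\|L\|\le1$, the best convergence factor that can be guaranteed for the Neumann series on a fraction $\alpha$ of the unknowns is $\sqrt\alpha$, and no other polynomial has a better worst-case factor. For nonnegative $L$, the Neumann factor is $\alpha$. This gives a precise form to the observation of \cite{nair} that triangular matrices suit reduction. When coarsening by a large factor $m$, averaging the Jacobi iterates lowers the worst-case degree for a fixed accuracy from $(1+o(1))\,m\ln m$ to $O(m)$.

Several matters are left open. The optimal power of $k$ in the upper bound of \eqref{eq:main} is only located between $1/2$ and $1$. The matrices of Section~\ref{sec:lower} and Theorem~\ref{thm:cutoff} are not mesh-based discretizations, for which better splittings may exist. Finally, the rule of Lemma~\ref{lem:select} uses polynomially many arithmetic operations, but is sequential and dense, and it places no limit on coarse-grid fill. A local version for sparse matrices would be needed for use in a practical solver.

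\begin{thebibliography}{99}

\bibitem{alon}
N.~Alon, \emph{Transversal numbers of uniform hypergraphs}, Graphs Combin., 6 (1990), pp.~1--4.

\bibitem{bss}
J.~Batson, D.~A. Spielman, and N.~Srivastava, \emph{Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.

\bibitem{bt}
J.~Bourgain and L.~Tzafriri, \emph{Invertibility of ``large'' submatrices with applications to the geometry of Banach spaces and harmonic analysis}, Israel J. Math., 57 (1987), pp.~137--224; and \emph{On a problem of Kadison and Singer}, J. Reine Angew. Math., 420 (1991), pp.~1--43.

\bibitem{cr}
J.~J. Brannick and R.~D. Falgout, \emph{Compatible relaxation and coarsening in algebraic multigrid}, SIAM J. Sci. Comput., 32 (2010), pp.~1393--1416.

\bibitem{ct}
P.~G. Casazza and J.~C. Tremain, \emph{The paving conjecture is equivalent to the paving conjecture for triangular matrices}, arXiv:math/0701101, 2007.

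\bibitem{cmp}
M.~B. Cohen, C.~Musco, and J.~Pachocki, \emph{Online row sampling}, Theory Comput., 16 (2020).

\bibitem{dp}
S.~Dargaville and C.~C. Pain, \emph{A comparison of parallel iterative methods for ILU triangular solves}, arXiv:2611.00552, 2026.

\bibitem{dssp}
S.~Dargaville, R.~P. Smedley-Stevenson, P.~N. Smith, and C.~C. Pain, \emph{Coarsening and parallelism with reduction multigrids for hyperbolic Boltzmann transport}, arXiv:2408.08262, 2024.

\bibitem{egs}
P.~Erd\H{o}s, R.~L. Graham, and E.~Szemer\'edi, \emph{On sparse graphs with dense long paths}, Comput. Math. Appl., 1 (1975), pp.~365--369.

\bibitem{kahan}
W.~Kahan, \emph{Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$}, Proc. Amer. Math. Soc., 39 (1973), pp.~235--241.

\bibitem{ms}
S.~MacLachlan and Y.~Saad, \emph{A greedy strategy for coarse-grid selection}, SIAM J. Sci. Comput., 29 (2007), pp.~1825--1853.

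\bibitem{nair}
T.~A. Manteuffel, S.~M\"unzenmaier, J.~Ruge, and B.~S. Southworth, \emph{Nonsymmetric reduction-based algebraic multigrid}, SIAM J. Sci. Comput., 41 (2019), pp.~S242--S268; arXiv:1704.05001.

\bibitem{norm}
T.~A. Manteuffel and B.~S. Southworth, \emph{Convergence in norm of nonsymmetric algebraic multigrid}, SIAM J. Sci. Comput., 41 (2019), pp.~S269--S296.

\bibitem{mss}
A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, \emph{Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem}, Ann. of Math., 182 (2015), pp.~327--350.

\bibitem{meckes}
E.~S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.

\bibitem{nr}
R.~Nabben and L.~Rooch, \emph{Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods}, arXiv:2604.21815, 2026.

\bibitem{rs}
M.~Ravichandran and N.~Srivastava, \emph{Asymptotically optimal multi-paving}, arXiv:1706.03737, 2017.

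\bibitem{vaid}
P.~P. Vaidyanathan, \emph{Multirate Systems and Filter Banks}, Prentice Hall, 1993.

\bibitem{zs}
K.~\.Zyczkowski and H.-J. Sommers, \emph{Truncations of random unitary matrices}, J. Phys. A, 33 (2000), pp.~2045--2057.

\end{thebibliography}

\end{document}
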